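\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,dsfont,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\id}{\mathds{1}}
\newcommand{\Cl}{C_{\mathrm{loc}}}

\title{Bound Secret Sharing over Classical-Quantum Broadcast Channels: When Recovery Needs Joint Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secret sharing over a classical-quantum broadcast channel when the members of an authorized set cannot bring their quantum outputs together, and must recover the secret by local operations and classical communication (LOCC). Secrecy is still required against joint measurements. We call a channel \emph{bound} if its secret sharing capacity is positive but vanishes under this restriction, and we determine the monotone access structures for which bound channels exist. Let $\cK$ be the set of users who are not authorized on their own. A bound channel exists if and only if $\cK$ is authorized and has at least three members. Among product channels in which each user's outputs are all pure, all of full rank, or classical, one exists if and only if a proper subset of $\cK$ is authorized. In particular, the 2-out-of-3 threshold structure has a bound channel whose output is four unentangled pure qubits. For 2-out-of-2 sharing with $d$-dimensional outputs and capacity at least $\log(5/4)$, the worst-case LOCC capacity is $\Theta(1/d)$. The proof rests on a reverse data processing inequality for conditional mutual information. Finally, when all users are required, we determine the capacity per unit cost of full-rank product channels with one free input, and show that LOCC attains it.
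\end{abstract}

\section{Introduction}
Secret sharing \cite{blakley,shamir,ito,benaloh} splits a secret among several users so that only prescribed sets of them can learn it. Zou, Liang, Lai and Shamai \cite{zou} showed that the noise of a broadcast channel can take the place of private links from the dealer to the users. Welling, Chou and Yener \cite{wcy} carried this model over to classical-quantum broadcast channels, and Lalou, Natur and Pereg \cite{lalou} treated quantum secrets.

These channel models all regard an authorized set as one receiver holding the outputs of all its members. For classical outputs this costs nothing, since the members can send one another what they received. For quantum outputs it presumes a quantum network among the users. We ask whether that network is needed. If a secret can be shared over a channel, can it still be shared when the users have only classical links? Because the dealer may redesign the code and each user may process many outputs jointly, one might expect to lose only some rate. We show that the whole capacity can be lost, and that a simple property of the access structure decides whether this can happen. By analogy with bound entanglement \cite{horodecki}, we call such channels bound.

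Recovery by LOCC has been studied for noiseless schemes in which the dealer chooses the quantum states \cite{gheorghiu,rahaman}. Such a dealer could always fall back on classical shares, which a dealer who is given a fixed channel cannot do. It is also well known that LOCC can be weaker than a joint measurement, even on product states \cite{peres,bennett,gisin}. Data hiding \cite{dlt,eggeling} exploits this. The largest possible loss in the bias of a binary test is of the order of the local dimension \cite{mww,lpw}, and Lupo, Wilde and Lloyd \cite{lupo} studied hiding rates over noisy broadcast channels. In data hiding one looks for \emph{some} encoding that defeats LOCC. A bound channel has to defeat \emph{every} encoding that is secure against the unauthorized sets, at every blocklength. We are not aware of earlier work on this question.

We prove the following, where $\cK$ is the set of users who are not authorized on their own.
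\begin{itemize}
\item Bound channels exist exactly when $\cK$ is authorized and $|\cK|\geq3$. They can be chosen to have separable outputs and arbitrarily large capacity.
\item For product channels satisfying a regularity condition, which covers pure, full-rank and classical outputs, bound channels exist exactly when a proper subset of $\cK$ is authorized.
\item For 2-out-of-2 sharing with $d$-dimensional outputs, the LOCC capacity is at least $\varphi(C)/(4d+2)$. Here $C$ is the capacity, and $\varphi$ is an explicit function that is positive for $C>0$. The order $1/d$ is optimal.
\item When all users are required and the channel is a full-rank product channel with one free input, LOCC loses nothing per unit cost.
\end{itemize}
Our bound channels are assembled from two known ensembles: the parallel and antiparallel spins of Gisin and Popescu \cite{gisin}, who noted that local measurements perform equally well on the two, and the separable Werner states used for hiding in \cite{eggeling}. Bounding LOCC through partial transposition is standard \cite{dlt}. The positive results need two new tools, Lemmas~\ref{lem:reverse} and~\ref{lem:product}.

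Section~\ref{sec:notation} fixes notation, Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:support} collects the lemmas from which the two classifications are derived in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:conclusion} lists open questions, and the appendices contain the remaining proofs.

\section{Notation and Preliminaries}\label{sec:notation}
Alphabets are finite, Hilbert spaces are finite dimensional, and logarithms are to base two. We write $[1:L]\triangleq\{1,\dots,L\}$ and denote the binary entropy by $h$. The symbols $H$, $I$ and $D$ stand for von Neumann entropy, mutual information and relative entropy. A superscript $\Gamma_j$ denotes transposition of the systems of User $j$. Standard entropy inequalities can be found in \cite{wilde}.

For positive semi-definite operators with spectral decompositions $A_0=\sum_a\lambda_a|u_a\rangle\langle u_a|$ and $A_1=\sum_b\mu_b|v_b\rangle\langle v_b|$, let
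\begin{align}
e(A_0,A_1)\triangleq\min_{0\leq T\leq\id}\Tr[A_0T]+\Tr[A_1(\id-T)].
\end{align}
By \cite{ns} and \cite{audenaert}, respectively, for every $0<s<1$,
\begin{align}
\frac12\sum_{a,b}\min\{\lambda_a,\mu_b\}|\langle u_a|v_b\rangle|^2\leq e(A_0,A_1)\leq\Tr\big[A_0^sA_1^{1-s}\big].\label{eq:testing}
\end{align}

On $\mathbb{C}^d\otimes\mathbb{C}^d$, let $V$ be the swap operator and let $\Phi$ be the standard maximally entangled state, so that $V^{\Gamma_2}=d\Phi$. Let $\psi_1,\dots,\psi_6$ be the eigenprojectors of the three Pauli matrices. For uniform $x\in[1:6]$, the averages of $\psi_x$, $\psi_x\otimes\psi_x$ and $\psi_x\otimes\psi_x^T$ are $\id/2$, $(\id+V)/6$ and $(\id+2\Phi)/6$. The Holevo informations of these three ensembles are therefore
\begin{align}
1<\log3<1+\tfrac12\log3.\label{eq:spins}
\end{align}

\section{Problem Statement}\label{sec:problem}
As in \cite{wcy}, a channel $W$ maps $x\in\mathcal{X}$ to a state $\rho^x_{Y_{[1:L]}}$, and User $l$ receives $Y_l$. The authorized sets form a monotone family $\mathbb{A}\subseteq2^{[1:L]}$ with $[1:L]\in\mathbb{A}$ and $\emptyset\notin\mathbb{A}$. All other sets are unauthorized and form the family $\mathbb{B}$. Throughout,
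\begin{align}
\cK\triangleq\big\{l\in[1:L]:\{l\}\notin\mathbb{A}\big\}.
\end{align}

\begin{definition}
An $(M,n)$-code consists of a stochastic encoder from $[1:M]$ to $\mathcal{X}^n$ and, for every $\cA\in\mathbb{A}$, a measurement on $Y_\cA^n$ with outcome $\hat S_\cA$. For a uniform secret $S$, its error and leakage are
\begin{align}
\epsilon&\triangleq\max_{\cA\in\mathbb{A}}\Pr\{\hat S_\cA\neq S\},&&\textnormal{(Reliability)}\\
\delta&\triangleq\max_{\cB\in\mathbb{B}}\min_{\sigma}\tfrac12\big\|\rho_{SY_\cB^n}-\rho_S\otimes\sigma_{Y_\cB^n}\big\|_1,&&\textnormal{(Security)}
\end{align}
where $\sigma$ ranges over states. The code is \emph{local} if, for every $\cA\in\mathbb{A}$, the measurement is implemented by a finite LOCC protocol among the members of $\cA$.
\end{definition}

In a local code each user may act jointly on its own $n$ outputs. The users have no entanglement beyond what the channel delivers, and the messages exchanged during recovery stay within $\cA$. The security condition is the same for both kinds of codes, since the dealer cannot prevent dishonest users from meeting.

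\begin{definition}
The capacity $C$ is the supremum of $\liminf_n\frac1n\log M_n$ over sequences of $(M_n,n)$-codes whose error and leakage tend to zero. The local capacity $\Cl$ is the same supremum over local codes. The channel is \emph{bound} for $\mathbb{A}$ if $C>0$ and $\Cl=0$.
\end{definition}

\begin{definition}\label{def:regular}
The channel is a \emph{product channel} if $\rho^x_{Y_{[1:L]}}=\bigotimes_l\rho^x_{Y_l}$ for all $x$. It is a \emph{regular} product channel if, in addition, each User $l$ satisfies one of the following conditions:
\begin{itemize}
\item all the states $\rho^x_{Y_l}$ are pure;
\item the support projector of $\rho^x_{Y_l}$ commutes with $\rho^{x'}_{Y_l}$ for all $x,x'$.
\end{itemize}
\end{definition}
The second condition holds for classical outputs and for arbitrary outputs of full rank.

\section{Results}\label{sec:results}
We begin with the classification for arbitrary channels.

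\begin{theorem}\label{thm:general}
A bound channel for $\mathbb{A}$ exists if and only if $\cK\in\mathbb{A}$ and $|\cK|\geq3$. In that case, there are channels with fully separable outputs and arbitrarily large $C$ on which every local $(M,n)$-code satisfies
\begin{align}
\epsilon+\delta\geq1-\frac1M.\label{eq:useless}
\end{align}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proof1}.\end{IEEEproof}

Inequality \eqref{eq:useless} rules out sharing even one bit with small error and leakage, however often the channel is used. When the users' noises are independent, the dividing line moves.

\begin{theorem}\label{thm:product}
A bound regular product channel for $\mathbb{A}$ exists if and only if some proper subset of $\cK$ is authorized. In that case, there are product channels with arbitrarily large $C$ on which every local code satisfies \eqref{eq:useless}. Their outputs can be chosen all pure, or all of full rank.
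\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proof2}.\end{IEEEproof}

Thus the $t$-out-of-$L$ threshold structure has bound regular product channels exactly when $1<t<L$. For $t=L\geq3$ it has bound channels, but none of them is a regular product channel. In the smallest example no two dishonest users ever cooperate, and the effect is stable under perturbation.

\begin{proposition}\label{prop:example}
For the 2-out-of-3 threshold structure, the channel that on input $x\in[1:6]$ gives $\psi_x$ to User 1, $\psi_x^T$ to User 2 and $\psi_x\otimes\psi_x$ to User 3 has $C\geq1-\frac12\log3>0.2$ and $\Cl=0$. Among all channels with this input alphabet and these output dimensions, the bound channels contain a nonempty open set.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:examples}.\end{IEEEproof}

We next measure the loss in the cases where it cannot be total. Define
\begin{align}
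\varphi(c)\triangleq\sup_{0<\eta<1}\eta\big[(1-\eta)c-h(\eta)\big].
\end{align}
This function is positive for every $c>0$, and it is at least $c/4-1/2$.

\begin{theorem}\label{thm:two}
Let $L=2$, $\mathbb{A}=\{\{1,2\}\}$ and $d\geq2$. Every channel whose two outputs each have dimension at most $d$ satisfies
\begin{align}
\Cl\geq\frac{\varphi(C)}{4d+2}.
\end{align}
There is such a channel, with separable outputs, for which $C=\log(5/4)$ and $\Cl\leq1/d$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:two}.\end{IEEEproof}

For the last theorem, let $c:\mathcal{X}\to[0,\infty)$ be a cost function that vanishes at exactly one input, denoted by $0$, and let $|\mathcal{X}|\geq2$. Write $C(\beta)$ and $\Cl(\beta)$ for the capacities under the constraint $\frac1n\sum_i\mathbb{E}[c(X_i)]\leq\beta$.

\begin{theorem}\label{thm:cost}
For $\mathbb{A}=\{[1:L]\}$ and a product channel with full-rank outputs,
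\begin{align}
\sup_{\beta>0}\frac{\Cl(\beta)}{\beta}=\sup_{\beta>0}\frac{C(\beta)}{\beta}=\max_\nu\min_{l\in[1:L]}\frac{\sum_x\nu(x)D(\rho^x_{Y_l}\|\rho^0_{Y_l})}{\sum_x\nu(x)c(x)},\label{eq:cost}
\end{align}
where $\nu$ ranges over the probability distributions on $\mathcal{X}\setminus\{0\}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:cost}.\end{IEEEproof}

This equality does not extend to the capacity per channel use.

\begin{proposition}\label{prop:gap}
For $L=2$ and $\mathbb{A}=\{\{1,2\}\}$, the channel $x\mapsto\psi_x\otimes\psi_x^T$ has $\Cl\leq\log\frac32<\frac12\log3\leq C$. The inequality $\Cl<C$ persists if both qubits are slightly depolarized.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:examples}.\end{IEEEproof}

\section{Supporting Results}\label{sec:support}

\subsection{Converse Bounds}
\begin{lemma}\label{lem:converse}
For every $(M,n)$-code, $\cA\in\mathbb{A}$ and $\cB\in\mathbb{B}$,
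\begin{align}
(1-\epsilon-2\delta)\log M-3\leq I(S;Y_\cA^n)-I(S;Y_\cB^n).\label{eq:converse}
\end{align}
If $\cA=\cB\cup\{j\}$, the right side is at most $\sum_{i=1}^nI(X_i;Y_{j,i}|Y_{\cB,i})$, and hence $C\leq\max_{P_X}I(X;Y_j|Y_\cB)$.
\end{lemma}
\begin{IEEEproof}
Fano's inequality gives $H(S|Y_\cA^n)\leq1+\epsilon\log M$. Continuity of conditional entropy \cite[Lemma 2]{winter} gives $H(S|Y_\cB^n)\geq(1-2\delta)\log M-2$. This proves \eqref{eq:converse}. If $\cA=\cB\cup\{j\}$, the right side equals
\begin{align}
H(Y_j^n|Y_\cB^n)-H(Y_j^n|Y_\cB^nS)\leq\sum_iH(Y_{j,i}|Y_{\cB,i})-H(Y_j^n|Y_\cB^nSX^n),
\end{align}
where the inequality is strong subadditivity. The last entropy equals $\sum_iH(Y_{j,i}|Y_{\cB,i}X_i)$ because the channel is memoryless.
\end{IEEEproof}

\begin{lemma}\label{lem:transpose}
Let $j\in\cA\in\mathbb{A}$, and suppose that $\tilde\rho^x\triangleq(\rho^x_{Y_\cA})^{\Gamma_j}$ is a state for every $x$.
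\begin{enumerate}
\item For every local code, the secret can be decoded with error at most $\epsilon$ from the outputs of the channel $x\mapsto\tilde\rho^x$.
\item If some $\cB\in\mathbb{B}$ and some quantum channel $\mathcal{N}$ satisfy $\mathcal{N}(\rho^x_{Y_\cB})=\tilde\rho^x$ for all $x$, then every local code satisfies \eqref{eq:useless}, and $\Cl=0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The elements $\Lambda_s$ of an LOCC measurement are sums of tensor products of positive operators. Hence $\{\Lambda_s^{\Gamma_j}\}$ is also a measurement. The first claim follows from $\Tr[\Lambda_s^{\Gamma_j}\rho^{\Gamma_j}]=\Tr[\Lambda_s\rho]$.

For the second claim, the set $\cB$ applies $\mathcal{N}^{\otimes n}$ followed by this measurement, and finds $S$ with probability at least $1-\epsilon$. The security condition bounds that probability by $1/M+\delta$.
\end{IEEEproof}

We call a channel \emph{blocked} if it satisfies the hypothesis of the second claim. If $W$ is blocked, then so is $W^{\otimes m}$, whose capacity is $m$ times that of $W$. For the existence claims of Theorems~\ref{thm:general} and~\ref{thm:product}, it therefore suffices to construct blocked channels with $C>0$.

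\subsection{Reduction to Pairs of Sets}
We use wiretap coding \cite{devetak,cwy} in its compound form \cite{boche,wcy}.

\begin{lemma}\label{lem:coding}
Consider finitely many classical-quantum channels with a common input $U\sim P_U$ and with outputs $Z_a$ and $E_b$. Let $0<R<\min_aI(U;Z_a)-\max_bI(U;E_b)$ and $M_n\leq2^{nR}$. There are $(M_n,n)$-codes whose error at every $Z_a^n$ and leakage to every $E_b^n$ tend to zero. For a given cost function, their average cost can be made to converge to the expected cost of $U$.
\end{lemma}
\begin{IEEEproof}
Choose $R'$ with $\max_bI(U;E_b)<R'<\min_aI(U;Z_a)-R$. For each secret, draw $\lceil2^{nR'}\rceil$ codewords independently from $P_U^{\otimes n}$, and let the encoder send one of them uniformly at random. The expected errors and leakages vanish by the packing and covering lemmas \cite{wilde}. The expected deviation of the average cost vanishes by the law of large numbers. For some codebook, the sum of these finitely many quantities is at most its expectation.
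\end{IEEEproof}

A \emph{critical pair} $(\cA,\cB)$ consists of a minimal authorized set and a maximal unauthorized set. A pair of sets has \emph{advantage} $r>0$ if, for some $k$ and some distribution $P_{UX^k}$,
\begin{align}
I(U;Y_\cA^k)-I(U;Y_\cB^k)\geq kr.
\end{align}
It has \emph{local advantage} $r$ if this holds with $Y_\cA^k$ replaced by a system that is produced from $Y_\cA^k$ by LOCC and is held by one member of $\cA$. The next lemma uses the additive splitting of \cite{ito,benaloh}.

\begin{lemma}\label{lem:pairs}
If every critical pair $(\cA,\cB)$ has an advantage $r_{\cA,\cB}$, then $C\geq r\triangleq\big(\sum_{\cA,\cB}1/r_{\cA,\cB}\big)^{-1}$. If the advantages are local, then $\Cl\geq r$.
\end{lemma}
\begin{IEEEproof}
Let $0<R<r$, and regard the secret as an element of $\mathbb{Z}_M$ with $M=\lfloor2^{nR}\rfloor$. Independently for each minimal authorized set $\cA$, choose pieces $S_{\cA,\cB}$ uniformly subject to $\sum_\cB S_{\cA,\cB}=S$. Each piece is uniformly distributed. Send it in a separate block of $\lfloor nr/r_{\cA,\cB}\rfloor$ channel uses, with a code from Lemma~\ref{lem:coding} that is reliable for $\cA$ and secure against $\cB$. If the advantage is local, so is the decoder. Every authorized set contains a minimal one, which decodes its pieces and adds them.

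Now fix a maximal unauthorized set $\cB$. Given the pieces, its state is a product over the blocks. For each $\cA$, replace the factor of block $(\cA,\cB)$ by the fixed state $\sigma$ from the security condition of that block. This changes the joint state by at most the sum of the leakages of these blocks. The new state depends only on the pieces $S_{\cA,\cB'}$ with $\cB'\neq\cB$, which are jointly independent of $S$. Smaller unauthorized sets are covered by monotonicity of the trace distance.
\end{IEEEproof}

\begin{lemma}\label{lem:reduction}
If $\cK\notin\mathbb{A}$, then $\Cl=C$. If $\cK$ is a minimal authorized set, $C>0$, and the pair $(\cK,\cK\setminus\{j\})$ has a local advantage for every $j\in\cK$, then $\Cl>0$.
\end{lemma}
\begin{IEEEproof}
A minimal authorized set is either a singleton or a subset of $\cK$. In the first case of the lemma, every authorized set thus contains a user who can decode alone.

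In the second case, the minimal authorized sets are $\cK$ and the singletons outside $\cK$, and the maximal unauthorized sets are the sets $\cK\setminus\{j\}$. Since $C>0$, inequality \eqref{eq:converse} with $U=S$ gives every critical pair an advantage. For a singleton $\cA$ this advantage is local. Lemma~\ref{lem:pairs} now applies.
\end{IEEEproof}

\subsection{Obtaining a Local Advantage}
The first tool is a reverse data processing inequality. It says that a fixed measurement of one system preserves part of the conditional mutual information, whatever the sizes of the other two systems.

\begin{lemma}\label{lem:reverse}
For every $d$ and $0<\eta<1$, there is a measurement on a $d$-dimensional system $Y$ whose outcome $Z$ satisfies
\begin{align}
I(X;Z|E)\geq\frac{\eta}{2d+1}\Big[(1-\eta)I(X;Y|E)-h(\eta)\Big]
\end{align}
for every state $\rho_{XEY}$ with $X$ classical.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:reverse}.\end{IEEEproof}

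Reverse data processing for a single relative entropy is studied in \cite{belzig}. Here we need it for a difference of two relative entropies, both of which may be arbitrarily large. The second tool handles any number of users with independent noises.

\begin{lemma}\label{lem:product}
Consider a regular product channel, a set of users $\cB$ and a user $j\notin\cB$. If $I(X;Y_j|Y_\cB)>0$ for some $P_X$, then $(\cB\cup\{j\},\cB)$ has a local advantage.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:product}.\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof1}

\subsection{Access Structures without Bound Channels}
If $\cK\notin\mathbb{A}$, then $\Cl=C$ by Lemma~\ref{lem:reduction}. Suppose that $\cK\in\mathbb{A}$ and $|\cK|\leq2$. Then $\cK$ is a minimal authorized set with two members.

Assume $C>0$, and write $\cK=\{i,j\}$ in either order. By Lemma~\ref{lem:converse}, some $P_X$ has $I(X;Y_j|Y_i)\geq C$. Let User $j$, whose output has dimension $d_j$, apply the measurement of Lemma~\ref{lem:reverse} and send the outcome $Z$ to User $i$. Then
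\begin{align}
I(X;ZY_i)-I(X;Y_i)\geq\frac{\eta}{2d_j+1}\big[(1-\eta)C-h(\eta)\big],\label{eq:twoadv}
\end{align}
which is positive for small $\eta$. Hence $(\cK,\{i\})$ has a local advantage, and Lemma~\ref{lem:reduction} gives $\Cl>0$.

\subsection{Construction of Bound Channels}
Let $\cK\in\mathbb{A}$ and $|\cK|\geq3$. If a proper subset of $\cK$ is authorized, we use the product channel of Section~\ref{sec:construction}. So assume that $\cK$ is a minimal authorized set, and that it contains Users 1, 2 and 3.

On $\mathbb{C}^d\otimes\mathbb{C}^d$, define the Werner states
\begin{align}
\omega_\pm\triangleq\frac{\id\pm V}{d(d\pm1)},\qquad\omega_0\triangleq\frac{\omega_++\omega_-}{2}=\frac{d\id-V}{d(d^2-1)}.\label{eq:werner}
\end{align}
The states $\omega_+$ and $\omega_-$ are orthogonal. The states $\omega_+$ and $\omega_0$ are separable, being the averages of $\phi\otimes\phi$ and $\phi\otimes(\id-\phi)/(d-1)$ over Haar-random pure states $\phi$. Their partial transposes are
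\begin{align}
\omega_0^{\Gamma_2}=\xi\triangleq\frac{\id-\Phi}{d^2-1},\qquad\omega_+^{\Gamma_2}=\Big(1-\frac1d\Big)\xi+\frac1d\Phi.\label{eq:wernerT}
\end{align}

Take $d=3$. The channel input consists of a bit $x$ and one more bit $x_l$ for each user $l\neq3$. The outputs are as follows.
\begin{itemize}
\item Users 1 and 2 receive the two halves of each of two pairs of qutrits. The pairs are in the state $\omega_+\otimes\omega_0$ if $x=0$, and $\omega_0\otimes\omega_+$ if $x=1$.
\item User 3 receives $x$ through an independent classical erasure channel with erasure probability $3/4$.
\item Every user $l\neq3$ receives $x_l$ without noise.
\end{itemize}

\subsection{Analysis}
\subsubsection{The capacity is positive}
By \eqref{eq:werner}, the qutrits are in the state $\omega_+\otimes\omega_+$ with probability $1/2$. Otherwise they are in the state $\omega_+\otimes\omega_-$ or $\omega_-\otimes\omega_+$, according to $x$. These three states are orthogonal, so the qutrits are equivalent to the output of an erasure channel with erasure probability $1/2$.

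With $x$ uniform and the other bits fixed, the pair $(\cK,\cK\setminus\{3\})$ therefore has advantage $(1-\frac12\cdot\frac34)-\frac12=\frac18$. For every other critical pair, $\cA\setminus\cB$ contains a user $l\neq3$, and the bit $x_l$ gives advantage $1$. Lemma~\ref{lem:pairs} yields $C>0$.

\subsubsection{The channel is blocked}
Take $\cA=\cK$, $\cB=\cK\setminus\{3\}$ and $j=2$. By \eqref{eq:wernerT}, the transposed state of the qutrits is
\begin{align}
\tfrac23\,\xi\otimes\xi+\tfrac13\,\Phi\otimes\xi\quad\text{if }x=0,\qquad\tfrac23\,\xi\otimes\xi+\tfrac13\,\xi\otimes\Phi\quad\text{if }x=1.
\end{align}
It can be prepared from a copy of $x$ that is erased with probability $2/3$. This copy and the copy of User 3 are both erased with probability $\frac23\cdot\frac34=\frac12$.

The set $\cB$ can therefore simulate the two copies from the erasure output that it extracts from its qutrits. If that output is erased, it erases both copies. Otherwise it knows $x$, and it samples the erasure pattern conditioned on not both copies being erased. It also holds the bits $x_l$ of the users in $\cK$, which transposition does not affect. This defines the channel $\mathcal{N}$ of Lemma~\ref{lem:transpose}. The outputs are fully separable, so the theorem follows.

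\section{Proof of Theorem~\ref{thm:product}}\label{sec:proof2}

\subsection{Access Structures without Bound Channels}
Suppose that no proper subset of $\cK$ is authorized, and consider a regular product channel with $C>0$. If $\cK\notin\mathbb{A}$, then $\Cl=C$. Otherwise $\cK$ is a minimal authorized set. For each $j\in\cK$, Lemma~\ref{lem:converse} gives a distribution with $I(X;Y_j|Y_{\cK\setminus\{j\}})>0$. Lemmas~\ref{lem:product} and~\ref{lem:reduction} then give $\Cl>0$.

\subsection{Construction of Bound Channels}\label{sec:construction}
Suppose that a proper subset of $\cK$ is authorized. We must give every critical pair an advantage while keeping one pair blocked. This requires a careful choice of the blocked pair.

Call a critical pair $(\cA,\cB)$ \emph{crossing} if $|\cA|\geq2$ and $\cB\not\subseteq\cA$. To see that one exists, take a minimal authorized set $\cA\subsetneq\cK$ and a maximal unauthorized set containing a user of $\cK\setminus\cA$. Fix a crossing pair $(\cA,\cB)$ that minimizes
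\begin{align}
|\cA\setminus\cB|-|\cB\setminus\cA|,\label{eq:extremal}
\end{align}
and fix $j\in\cA\setminus\cB$ and $v\in\cB\setminus\cA$.

The channel is a tensor product of components, one for each critical pair. Each component has its own input $x\in[1:6]$ and is specified by integers $m_l\geq0$. User $l\neq j$ receives $m_l$ qubits in the state $\psi_x$, and User $j$ receives $m_j$ qubits in the state $\psi_x^T$. Write $m(\mathcal{T})\triangleq\sum_{l\in\mathcal{T}}m_l$. Every component will satisfy
\begin{align}
m(\cA)\leq m(\cB).\label{eq:count}
\end{align}
After User $j$ is transposed, the set $\cA$ holds $m(\cA)$ copies of $\psi_x$. The set $\cB$, which does not contain $j$, holds $m(\cB)$ copies. Thus \eqref{eq:count} makes the channel blocked, with a map $\mathcal{N}$ that only discards and relabels qubits.

We now choose the component of a critical pair $(\cA',\cB')$ so that this pair has an advantage when the input of that component is uniform and all other inputs are fixed. Note that $\cA'\setminus\cB'\neq\emptyset$. The integers $m_l$ that are not mentioned are zero.

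\emph{Case 1: some $u\in\cA'\setminus\cB'$ lies outside $\cA\setminus\cB$.} Set $m_u=1$. Then \eqref{eq:count} holds. The set $\cA'$ has one qubit and $\cB'$ has none.

\emph{Case 2: $\cA'\setminus\cB'\subseteq\cA\setminus\cB$, and some $w\in\cB\setminus\cA$ lies outside $\cB'\setminus\cA'$.} Pick $u\in\cA'\setminus\cB'$ and set $m_u=m_w=1$. Then $m(\cA)=m(\cB)=1$ and $m(\cB')<m(\cA')\leq2$. The pair has an advantage by \eqref{eq:spins}.

\emph{Case 3: $\cA'\setminus\cB'\subseteq\cA\setminus\cB$ and $\cB\setminus\cA\subseteq\cB'\setminus\cA'$.} The set $\cA'$ contains a member of $\cA\subseteq\cK$, so it is not a singleton. Also $v\in\cB'\setminus\cA'$. Hence $(\cA',\cB')$ is crossing, and minimality of \eqref{eq:extremal} forces both inclusions to be equalities. In particular $j\in\cA'\setminus\cB'$, and $m(\cA)-m(\cB)=m(\cA')-m(\cB')$ for every choice of $m$.

Pick $i\in\cA'\setminus\{j\}$ and set $m_i=m_j=1$. Set $m_v=1$ if $i\in\cB'$, and $m_v=2$ otherwise. Then $\cA'$ holds $\psi_x\otimes\psi_x^T$ and $\cB'$ holds $\psi_x\otimes\psi_x$. So \eqref{eq:count} holds with equality, and the pair has an advantage by \eqref{eq:spins}.

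Lemma~\ref{lem:pairs} gives $C>0$, and the outputs are pure product states. To obtain outputs of full rank, pass every qubit through the same weak depolarizing channel. This channel commutes with transposition, so the result is still blocked. The strict inequalities in \eqref{eq:spins} persist by continuity.

\section{Conclusion}\label{sec:conclusion}
Treating an authorized set as a single quantum receiver can decide whether secret sharing is possible at all. We identified the access structures for which this happens, both for arbitrary channels and for regular product channels. For 2-out-of-2 sharing we found the worst-case order of the local capacity in the dimension. When all users are required and the channel is a full-rank product channel with one free input, we found the local capacity per unit cost.

We do not know whether regularity can be dropped from Theorem~\ref{thm:product}. The undecided case is a minimal authorized set $\cK$ with at least three members, together with a product channel that violates Definition~\ref{def:regular}. It also remains open how much entanglement the users need, per secret bit, to use a bound channel.

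\appendices

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
Assume $C>0$, since otherwise the bound is trivial. For any $\eta$ with $(1-\eta)C>h(\eta)$, inequality \eqref{eq:twoadv} gives both critical pairs the local advantage $\eta[(1-\eta)C-h(\eta)]/(2d+1)$. By Lemma~\ref{lem:pairs}, $\Cl$ is at least half of this. Taking the supremum over $\eta$ proves the lower bound.

For the example, let the channel map $0$ to $\omega_+$ and $1$ to $\omega_0$. Each user's marginal is maximally mixed for both inputs, so $C=\max_{P_X}I(X;Y_1Y_2)$ by Lemmas~\ref{lem:converse} and~\ref{lem:coding}. By \eqref{eq:werner}, the joint output is equivalent to that of a Z-channel with crossover probability $1/2$, whose capacity is $\log(5/4)$.

By \eqref{eq:wernerT}, the transposed outputs can be prepared from a copy of $x$ that is erased with probability $1-1/d$. By the first part of Lemma~\ref{lem:transpose}, a reliable local code is then also reliable over that erasure channel. Hence $\Cl\leq1/d$.

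\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
Write $D_l(x)\triangleq D(\rho^x_{Y_l}\|\rho^0_{Y_l})$, and let $\mathsf{C}$ be the right side of \eqref{eq:cost}.

For the converse, let $\cB=[1:L]\setminus\{l\}$. Since the channel is a product channel,
\begin{align}
I(X;Y_l|Y_\cB)=H(Y_l|Y_\cB)-H(Y_l|X)\leq I(X;Y_l)\leq\sum_xP_X(x)D_l(x).
\end{align}
Let $\bar P$ be the average of the distributions of $X_1,\dots,X_n$. Lemma~\ref{lem:converse} gives
\begin{align}
(1-\epsilon-2\delta)\log M-3\leq n\min_l\sum_x\bar P(x)D_l(x)\leq n\mathsf{C}\sum_x\bar P(x)c(x)\leq n\mathsf{C}\beta.
\end{align}
Thus $\Cl(\beta)\leq C(\beta)\leq\beta\mathsf{C}$.

For achievability we use rare pulses, as in \cite{verdu,ding}. Fix $x^k\in(\mathcal{X}\setminus\{0\})^k$, and put $\Delta_l\triangleq\sum_iD_l(x_i)$. Let $d$ be the largest output dimension. The state $(\rho^0_{Y_l})^{\otimes k}$ has at most $(k+1)^d$ distinct eigenvalues. By pinching \cite{hiai,hayashi}, User $l$ has a measurement whose outcome distributions under $x^k$ and $0^k$ have relative entropy at least $\Delta_l-d\log(k+1)$. All users measure and send their outcomes, jointly denoted by $Z$, to User 1.

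Let $U=1$ with probability $p$. The dealer sends $x^k$ if $U=1$ and $0^k$ if $U=0$. The outcomes are independent given $U$, and $I(U;Z)\geq pD(P_{Z|U=1}\|P_Z)$. Therefore
\begin{align}
\liminf_{p\to0}\frac{I(U;Z)}p\geq\sum_l\Delta_l-Ld\log(k+1),\qquad\text{while}\qquad\frac{I(U;Y_\cB^k)}p\leq\sum_{l\in\cB}\Delta_l.
\end{align}
The expected cost of a block is $p\sum_ic(x_i)$. Lemma~\ref{lem:coding}, applied to all unauthorized sets at once, yields
\begin{align}
\sup_{\beta>0}\frac{\Cl(\beta)}\beta\geq\frac{\min_l\Delta_l-Ld\log(k+1)}{\sum_ic(x_i)}.
\end{align}
Now let $k\to\infty$, with the type of $x^k$ tending to a maximizer $\nu$ in \eqref{eq:cost}.

\section{Proof of Propositions~\ref{prop:example} and~\ref{prop:gap}}\label{app:examples}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:example}]
Let $X$ be uniform. By \eqref{eq:spins}, a single user has information at most $\log3$, and each of the sets $\{1,2\}$ and $\{2,3\}$ has at least $1+\frac12\log3$. The six Bloch vectors have the same moments up to order three as the uniform distribution on the sphere. The average of $\psi_x^{\otimes3}$ is therefore maximally mixed on the four-dimensional symmetric subspace, and $\{1,3\}$ has information $2$. Lemma~\ref{lem:coding} gives $C\geq1-\frac12\log3$. The channel is blocked, with $\cA=\{1,2\}$, $j=2$, $\cB=\{3\}$ and $\mathcal{N}$ the identity.

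Now depolarize the qubits of Users 1 and 2 slightly, and call the result $W_0$. It is blocked by a product $\mathcal{N}$ of two depolarizing channels, whose Choi matrix is positive definite. The rate from Lemma~\ref{lem:coding} stays positive in a neighborhood of $W_0$.

The six states $\psi_x\otimes\psi_x$ are linearly independent, as their Pauli expansions show. So for a channel $x\mapsto\rho^x$ near $W_0$, there are uniformly bounded Hermitian operators $G_x$ with $\Tr[G_x\rho^{x'}_{Y_3}]=\mathbf{1}\{x=x'\}$. Define
\begin{align}
\mathcal{N}'(\cdot)\triangleq\mathcal{N}(\cdot)+\sum_x\Tr[G_x\,\cdot\,]\Big((\rho^x_{Y_1Y_2})^{\Gamma_2}-\mathcal{N}(\rho^x_{Y_3})\Big).
\end{align}
The operators in parentheses are Hermitian and traceless, and they tend to zero as the channel tends to $W_0$. Hence $\mathcal{N}'$ preserves the trace and, near $W_0$, has a positive Choi matrix. It maps $\rho^x_{Y_3}$ to $(\rho^x_{Y_1Y_2})^{\Gamma_2}$, so every channel near $W_0$ is blocked.
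\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:gap}]
Lemma~\ref{lem:coding} and \eqref{eq:spins} give $C\geq\frac12\log3$. By Lemma~\ref{lem:transpose}, a local code is equally reliable over the channel $x\mapsto\psi_x\otimes\psi_x$, and its leakage to User 1 is unchanged. Lemma~\ref{lem:converse} then bounds $\Cl$ by $\max_{P_X}I(X;Y_2|Y_1)$, evaluated for that channel.

This quantity is concave in $P_X$, by concavity of conditional entropy. It is also invariant under the rotations of the octahedron, which permute the six inputs transitively. So the uniform distribution is optimal, and it gives $\log3-1$. For depolarized qubits the same two bounds apply, and they are continuous in the noise level.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:reverse}}\label{app:reverse}
We write relative entropy as an integral of quadratic maximization problems over operators, following Pusz and Woronowicz \cite{pw} and Kosaki \cite{kosaki}. We then turn each trial operator on $EY$ into one on $EZ$, using an operator-valued version of the classical shadow estimator of \cite{hkp}. This preserves the linear term exactly and enlarges the quadratic term by a factor $O(d/\eta)$.

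\subsection{A Variational Formula}
For states $\rho,\sigma$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and for $t>0$, let
\begin{align}
J_t(\rho,\sigma)\triangleq\max_a\Big\{2\operatorname{Re}\Tr[\rho a]-t\Tr[\rho aa^\dagger]-\Tr[\sigma a^\dagger a]\Big\},\label{eq:J}
\end{align}
where $a$ ranges over all operators. Write $\rho=\sum_i\lambda_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_j\mu_j|v_j\rangle\langle v_j|$. Completing the square in each entry $\langle u_i|a|v_j\rangle$ shows that the maximum is attained and equals
\begin{align}
\sum_{i:\lambda_i>0}\sum_j\frac{\lambda_i|\langle u_i|v_j\rangle|^2}{t+\mu_j/\lambda_i}.
\end{align}
Since $\int_0^\infty\big(\frac1{t+y}-\frac1{t+1}\big)dt=-\ln y$ for $y>0$, we obtain
\begin{align}
D(\rho\|\sigma)\ln2=\int_0^\infty\Big(J_t(\rho,\sigma)-\frac1{1+t}\Big)dt.\label{eq:integral}
\end{align}

\subsection{The Measurement}
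By Carath\'eodory's theorem, there is a finite ensemble $\{w_z,\phi_z\}$ of pure states of $Y$ such that $\sum_zw_z\phi_z^{\otimes3}$ equals the Haar average. That average is the sum of the six permutation operators divided by $d(d+1)(d+2)$. The operators $\Lambda_z\triangleq dw_z\phi_z$ form a measurement.

Let $\{G_\alpha\}$ be an orthonormal basis of the traceless Hermitian operators on $Y$, and put $y_{\alpha z}\triangleq(d+1)\Tr[G_\alpha\phi_z]$. The formula for the Haar average gives
\begin{align}
\sum_zy_{\alpha z}\Lambda_z=G_\alpha,\qquad\sum_zy_{\alpha z}y_{\beta z}\Lambda_z=\frac{d+1}{d+2}\big(\mathbf{1}\{\alpha=\beta\}\id+G_\alpha G_\beta+G_\beta G_\alpha\big).\label{eq:moments}
\end{align}
Any operator on $EY$ can be written as $b=b_0\otimes\id+g$ with $g=\sum_\alpha g_\alpha\otimes G_\alpha$. Define the operators $b_z\triangleq b_0+\sum_\alpha y_{\alpha z}g_\alpha$ on $E$. By \eqref{eq:moments},
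\begin{align}
\sum_zb_z\otimes\Lambda_z&=b,\label{eq:unbiased}\\
\sum_zb_z^\dagger b_z\otimes\Lambda_z&=b^\dagger b-g^\dagger g+\frac{d+1}{d+2}\big(g^\dagger g+N\otimes\id+N'\big),
\end{align}
where $N\triangleq\sum_\alpha g_\alpha^\dagger g_\alpha$ and $N'\triangleq\sum_{\alpha,\beta}g_\alpha^\dagger g_\beta\otimes G_\beta G_\alpha$.

Let $\Gamma$ denote transposition of $Y$. Then $N'=Q^\Gamma$ and $N=\Tr_YQ$ for the positive operator $Q=(g^\Gamma)^\dagger g^\Gamma$. The map $A\mapsto\Tr[A]\id-A^T$ is completely positive, with Kraus operators $|i\rangle\langle j|-|j\rangle\langle i|$ for $i<j$. Hence $N'\leq N\otimes\id$. Moreover $\Tr_Y[b^\dagger b]=d\,b_0^\dagger b_0+N\geq N$. It follows that
\begin{align}
\sum_zb_z^\dagger b_z\otimes\Lambda_z\leq b^\dagger b+2\Tr_Y[b^\dagger b]\otimes\id.\label{eq:second}
\end{align}
Since $(b^\dagger)_z=b_z^\dagger$, the same inequality holds with $b_zb_z^\dagger$ and $bb^\dagger$.

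\subsection{Comparison of Relative Entropies}
Let $\rho,\sigma$ be states on $EY$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and
\begin{align}
\rho\geq\frac\eta d\,\rho_E\otimes\id,\qquad\sigma\geq\frac\eta d\,\sigma_E\otimes\id.\label{eq:floor}
\end{align}
Let $\hat\rho,\hat\sigma$ be the states of $EZ$ after the measurement $\{\Lambda_z\}$, and put $\kappa\triangleq1+2d/\eta$. Fix $t$, and let the operator $a$ on $E$ attain $J_t(\rho_E,\sigma_E)$. Expanding \eqref{eq:J} around $a\otimes\id$ gives
\begin{align}
J_t(\rho,\sigma)=J_t(\rho_E,\sigma_E)+\max_b\{2\ell(b)-q(b)\},
\end{align}
where, omitting identity factors,
\begin{align}
\ell(b)\triangleq\operatorname{Re}\big(\Tr[\rho b]-t\Tr[\rho ba^\dagger]-\Tr[\sigma a^\dagger b]\big),\qquad q(b)\triangleq t\Tr[\rho bb^\dagger]+\Tr[\sigma b^\dagger b].
\end{align}
The states $\hat\rho,\hat\sigma$ have the same marginals on $E$. So the same expansion holds for them, with the same $a$ and with corresponding forms $\hat\ell$ and $\hat q$.

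Given $b$, set $\hat b\triangleq\sum_zb_z\otimes|z\rangle\langle z|$. Because $a$ acts on $E$ alone, \eqref{eq:unbiased} gives $\hat\ell(\hat b)=\ell(b)$. By \eqref{eq:second} and \eqref{eq:floor},
\begin{align}
\Tr[\hat\sigma\hat b^\dagger\hat b]\leq\Tr[\sigma b^\dagger b]+2\Tr[(\sigma_E\otimes\id)b^\dagger b]\leq\kappa\Tr[\sigma b^\dagger b].
\end{align}
The term with $\hat\rho$ is bounded in the same way, so $\hat q(\hat b)\leq\kappa q(b)$. Consequently,
\begin{align}
2\hat\ell(\hat b/\kappa)-\hat q(\hat b/\kappa)\geq\frac1\kappa\big(2\ell(b)-q(b)\big).
\end{align}
Maximize over $b$ and integrate over $t$ using \eqref{eq:integral}. This yields
\begin{align}
D(\hat\rho\|\hat\sigma)-D(\rho_E\|\sigma_E)\geq\frac1\kappa\big[D(\rho\|\sigma)-D(\rho_E\|\sigma_E)\big].\label{eq:comparison}
\end{align}

\subsection{Completion of the Proof}
The measurement of the lemma first replaces $Y$ by the maximally mixed state with probability $\eta$, which produces a system $Y'$. It then applies $\{\Lambda_z\}$. The states $\rho^x_{EY'}$ and their average satisfy \eqref{eq:floor}. Apply \eqref{eq:comparison} to $\rho^x_{EY'}$ and the average state, for each $x$ of positive probability. Averaging over $x$ gives $I(X;Z|E)\geq I(X;Y'|E)/\kappa$.

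Let the bit $\Theta$ record whether the replacement took place. It is independent of $XE$, so
\begin{align}
(1-\eta)I(X;Y|E)=I(X;Y'\Theta|E)\leq I(X;Y'|E)+h(\eta).
\end{align}
The lemma follows because $1/\kappa\geq\eta/(2d+1)$.

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}
The output of User $j$ may be arbitrarily noisy, so the users in $\cB$ must lose almost nothing by measuring separately. We arrange this with a long repetition code and a suitably biased prior.

\subsection{Coding Scheme}
There are two inputs, say $0$ and $1$, such that $\rho^0_{Y_j}\neq\rho^1_{Y_j}$ and the states $\rho^0_{Y_\cB},\rho^1_{Y_\cB}$ are not orthogonal. Indeed, group the inputs by the value of $\rho^x_{Y_j}$. If no such two inputs existed, $\cB$ could identify the group without disturbing its state and then prepare $\rho^x_{Y_j}$. This would give $I(X;Y_j|Y_\cB)=0$.

Write $\rho_l^x$ for $\rho^x_{Y_l}$. User $j$ first measures each output with a two-outcome measurement whose elements are positive definite and whose statistics differ for the two inputs. We may thus assume that $\rho_j^0$ and $\rho_j^1$ are distinct and of full rank.

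Let $\mathcal{P}\subseteq\cB$ consist of the users whose outputs are all pure, and let $\mathcal{R}\triangleq\cB\setminus\mathcal{P}$. For $l\in\mathcal{R}\cup\{j\}$, let $\Pi_l$ be the support projector of $\rho_l^0$, and define
\begin{align}
q_l\triangleq\Tr[\Pi_l\rho_l^1]>0,\qquad\tau_l\triangleq\Pi_l\rho_l^1\Pi_l/q_l,\qquad D_l\triangleq D(\tau_l\|\rho_l^0)<\infty.
\end{align}
Regularity gives $\rho_l^1\geq q_l\tau_l$. Also $q_j=1$ and $D_j>0$. Put
\begin{align}
F\triangleq\prod_{l\in\mathcal{P}}\Tr[\rho_l^0\rho_l^1]>0,\qquad q\triangleq\prod_{l\in\mathcal{R}}q_l,\qquad\Delta\triangleq\sum_{l\in\mathcal{R}}D_l,\qquad\gamma\triangleq D_j/4.
\end{align}
The dealer repeats a bit $U$ in $k$ channel uses. Its distribution $(p_0,p_1)$ is determined by
\begin{align}
p_1q^k=p_0\,2^{-k(\Delta+2\gamma)}.\label{eq:prior}
\end{align}
Set $\theta\triangleq p_1q^kF^k$, and note that $\log(1/\theta)=O(k)$.

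\subsection{Uncertainty of the Set $\cB$}
Let $P_e$ be the least error probability with which $\cB$ can guess $U$ by a joint measurement. Replacing each $\rho_l^1$, $l\in\mathcal{R}$, by the smaller operator $q_l\tau_l$ cannot increase $e(\cdot,\cdot)$. Let $(\lambda_a,u_a)$ and $(\mu_b,v_b)$ be the eigenvalues and product eigenvectors of $\bigotimes_{l\in\mathcal{R}}(\rho_l^0)^{\otimes k}$ and $\bigotimes_{l\in\mathcal{R}}\tau_l^{\otimes k}$. The lower bound in \eqref{eq:testing}, together with \eqref{eq:prior}, gives
\begin{align}
P_e\geq\frac{F^k}2\sum_{a,b}\min\{p_0\lambda_a,p_1q^k\mu_b\}|\langle u_a|v_b\rangle|^2\geq\frac\theta2\Pr\Big\{\log\frac{\mu_b}{\lambda_a}\leq k(\Delta+2\gamma)\Big\}.
\end{align}
Here $(a,b)$ has the distribution $\mu_b|\langle u_a|v_b\rangle|^2$. Under it, $\log(\mu_b/\lambda_a)$ is a sum of $k$ bounded independent and identically distributed variables with mean $\Delta$. So $P_e\geq\theta/4$ for large $k$.

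Conditional entropy is at least conditional min-entropy, which equals $-\log(1-P_e)$ \cite{krs}. Hence, for large $k$,
\begin{align}
H(U|Y_\cB^k)\geq P_e\geq\theta/4.\label{eq:HB}
\end{align}

\subsection{A Local Decoder for $\cB\cup\{j\}$}
For $l\in\mathcal{R}\cup\{j\}$, put $r_l\triangleq D_l-\gamma/L$. On the range of $\Pi_l$, the function $s\mapsto sr_l+\log\Tr[(\rho_l^0)^s\tau_l^{1-s}]$ vanishes at $s=0$ and has derivative $r_l-D_l<0$ there. Apply the upper bound in \eqref{eq:testing} to $2^{kr_l}(\rho_l^0)^{\otimes k}$ and $\tau_l^{\otimes k}$, with $s$ small. We obtain a constant $\zeta\in(0,\gamma]$, independent of $k$, and operators $0\leq T_l\leq\Pi_l^{\otimes k}$ such that
\begin{align}
\Tr[(\rho_l^0)^{\otimes k}T_l]\leq2^{-kr_l},\qquad\Tr[\tau_l^{\otimes k}T_l]\geq1-2^{-k\zeta}.
\end{align}

In the first stage, each user in $\mathcal{R}\cup\{j\}$ performs the measurement $\{\id-\Pi_l^{\otimes k},\,T_l,\,\Pi_l^{\otimes k}-T_l\}$ and announces the result. The tentative guess $U'$ is $1$ if some user obtains the first outcome or if all obtain the second. Otherwise it is $0$.

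If $U=0$, the first outcome never occurs. If $U=1$, it occurs for no user with probability $q^k$, and the conditional states are then $\tau_l^{\otimes k}$. Using \eqref{eq:prior}, we find
\begin{align}
\Pr\{U'\neq U\}\leq p_0\,2^{-k(\Delta+3\gamma)}+p_1q^kL\,2^{-k\zeta}\leq(L+1)\,p_1q^k\,2^{-k\zeta}.
\end{align}

The second stage uses the nulling idea of Kennedy's receiver \cite{kennedy}. Each user in $\mathcal{P}$ tests whether its state is $(\rho_l^{U'})^{\otimes k}$, by measuring this rank-one projector. The final guess $Z$ is $U'$ if all tests pass, and $1-U'$ otherwise. A correct tentative guess is never changed, and a wrong one survives with probability $F^k$. Hence $\Pr\{Z\neq U\}\leq(L+1)\theta2^{-k\zeta}$.

By Fano's inequality and $\log(1/\theta)=O(k)$,
\begin{align}
H(U|Z)\leq h\big((L+1)\theta2^{-k\zeta}\big)=\theta\cdot O\big(k2^{-k\zeta}\big)<\theta/4
\end{align}
for large $k$. Together with \eqref{eq:HB}, this gives $I(U;Z)>I(U;Y_\cB^k)$, which is a local advantage.

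\end{document}
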